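# Binary matrix factorization via monomial equality constraints: a sharp threshold in every fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Binary Matrix Factorization (BMF) writes a matrix as $\mathbf A\mathbf S^T$ with $\mathbf A\in\{0,1\}^{I\times R}$. When $\mathbf S$ has full column rank, the monomial equalities satisfied by binary vectors give a linear-algebraic test that certifies uniqueness and yields the factors. We determine how many rows this test needs in each fixed degree $L$. If the entries of $\mathbf A$ are independent Bernoulli variables with mean $\theta$, where $1/R\le\theta\le1/2$, then as $R\to\infty$ the test has a sharp threshold at
$$I=\max\left\{\frac{R^2}{2h_L^2},\ \frac{2\log R}{\theta^2}\right\}.$$
Here $h_L$ is the largest zero of the $L$-th probabilists' Hermite polynomial. The first term is an obstruction for every binary matrix. In particular, the cubic formulation of Sørensen, De Lathauwer and Sidiropoulos asymptotically saves a factor of exactly three over the quadratic one for fixed $\theta$. For fixed $\theta$ and any fixed $\varepsilon>0$, we can with high probability compute and certify a noiseless BMF from $\varepsilon R^2$ rows in polynomial time. For $1/R\le\theta=O(\sqrt{\log R}/R)$, a test of fixed degree attains the threshold of uniqueness itself.

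*Keywords:* binary matrix factorization, monomial, uniqueness, symmetric tensor, Hermite polynomial, sharp threshold.

*MSC:* 15A23, 15A69, 60B20

## 1. Introduction

Matrices with a binary factor arise in latent variable modeling, in the separation of digital signals and in cryptanalysis [1, 2, 3, 4]. The basic model is the Binary Matrix Factorization (BMF)
$$\mathbf X=\mathbf a_1\mathbf s_1^T+\cdots+\mathbf a_R\mathbf s_R^T=\mathbf A\mathbf S^T,\qquad \mathbf A\in\{0,1\}^{I\times R},\quad \mathbf S\in\mathbb C^{K\times R}.\tag{1}$$
We assume throughout that $\mathbf S$ has full column rank. Sørensen, De Lathauwer and Sidiropoulos [1] treat (1) as a bilinear factorization subject to monomial equality constraints. From such constraints they build a linear system. If its null space has dimension $R$, then the factorization is unique and follows from an EigenValue Decomposition (EVD).

An example in [1] motivates our question. The usual way to express that a vector is binary is through the $I$ quadratic relations $a_i^2=a_i$. In [1] these are replaced by the $\binom I2$ cubic monomial equalities
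$$a_i^2a_k=a_ia_k^2,\qquad 1\le i<k\le I.\tag{2}$$
The cubic test certifies a $13\times6$ factor for which the quadratic test fails. A count of equations and unknowns suggests a large gain in general, from about $R^2/2$ rows to about $R^{3/2}/\sqrt3$. Binary vectors also satisfy monomial equalities of every higher degree. *How many rows are needed when all monomial equalities of degree $L$ are used?*

We answer this for every fixed $L$ as $R\to\infty$, when the entries of $\mathbf A$ are independent Bernoulli variables with mean $\theta\in[1/R,1/2]$. Theorem 5.7 shows that the test passes from failure to success at
$$I_L:=\max\left\{\frac{R^2}{2h_L^2},\ \frac{2\log R}{\theta^2}\right\}\tag{3}$$
rows, where $h_L$ is the largest zero of the Hermite polynomial $\mathrm{He}_L$. The count above is therefore misleading: for fixed $\theta$ the cubic test needs about $R^2/6$ rows. On the other hand, $h_L\to\infty$, so the constant in front of $R^2$ can be made arbitrarily small at polynomial cost.

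For $\theta=1/2$, uniqueness needs only slightly more than $R$ rows, but the algorithm of [2] for that regime is exponential in $R$. To our knowledge, the polynomial-time certificates previously proved to work for random factors need at least $\binom R2$ rows. This applies to the Schur independence condition of Kueng and Tropp [3], and the multivariate attack of Coron and Gini [4] uses a similar number of rows. The closest result is due to Luh [5]. It shows that tensor powers of uniform random sign vectors stay linearly independent up to the exact dimension count, which settles the quadratic condition for uniform signs. In our system for $L\ge3$, each row contributes a whole block of equations, and for $L\ge4$ different blocks are necessarily dependent. Dictionary learning [6] can estimate sparse factors from fewer rows by using sparsity as a prior, but it does not certify uniqueness of (1).

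The first constant in (3) agrees with the prediction of Fröberg's conjecture for generic quadrics [7]. Polynomial time for $\varepsilon R^2$ quadratic equations was predicted heuristically in [8]. For generic complex rows, degree three is related to the Alexander–Hirschowitz theorem [9], and [10] treats generic forms of degree $d$ in many variables up to degree $2d-1$. Linearization for generic points on irreducible varieties is analyzed in [11]. Such genericity statements do not decide the binary case, since the binary matrices form a finite set.

The paper is organized as follows. After the notation we recall the test of [1], and Section 2 reviews a counting identity. Our first contribution, in Section 3, is a reformulation of the test with one block of equations per row. The second, in Section 4, is the leading-order dimension of the null space. The third, in Section 5, is that a null space which is small to leading order becomes minimal after relatively few additional rows. This gives the threshold. Sections 6 and 7 contain the algorithm and two applications.

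### 1.1. Notation

Vectors, matrices and tensors are written as $\mathbf y$, $\mathbf A$ and $\mathcal T$. The rows of $\mathbf A$ are $\mathbf y_1^T,\dots,\mathbf y_I^T$. The unit vectors are $\mathbf e_a$ and the all-ones vector is $\mathbf 1$. We write $[n]=\{1,\dots,n\}$, and a *pair* is a two-element set.

The space of symmetric tensors of order $j$ on $\mathbb C^R$ is $\mathrm{Sym}^j$, with $\mathrm{Sym}^0=\mathbb C$. The $j$-th outer power of $\mathbf w$ is $\mathbf w^{\circ j}$. Contraction of the first $k$ modes of $\mathcal T$ with vectors, without conjugation, is denoted by $\mathcal T[\mathbf u_1,\dots,\mathbf u_k]$.

A *$\theta$-random* vector or matrix has independent entries, equal to $1$ with probability $\theta$ and to $0$ otherwise. A $\theta$-random subset of $[R]$ is the support of such a vector. We assume $R\ge2$ and $0<\theta\le1/2$. Limits refer to $R\to\infty$ with $L$ fixed, while $I$ and $\theta$ may depend on $R$. "With high probability" (w.h.p.) means with probability tending to one. Logarithms are natural.

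### 1.2. BMF and monomial equality constraints

The equality $a_{p_1}\cdots a_{p_L}=a_{s_1}\cdots a_{s_L}$ holds for all binary vectors exactly when $\{p_1,\dots,p_L\}=\{s_1,\dots,s_L\}$ as sets. For $L=3$ the nontrivial equalities are those in (2). When all equalities of degree $L\ge3$ are used, the null space in [1, Eq. (94)] is
$$M_L(\mathbf A)=\{\mathcal T\in\mathrm{Sym}^L:\ \mathcal T[\mathbf y_{p_1},\dots,\mathbf y_{p_L}]\text{ depends only on the set }\{p_1,\dots,p_L\}\}.$$
It contains the $R$-dimensional space of diagonal tensors.

**Theorem 1.1** ([1, Theorems 5.3 and 5.6]). *If $\dim M_L(\mathbf A)=R$, then the factorization (1) is unique and can be computed via an EVD.*

By [1, Propositions 4.8 and 5.4], this condition is equivalent to full column rank of the matrix $\mathbf G_{\mathrm{MEC}}=\mathbf G_{\mathrm{BTD}}$ of that paper. Our results therefore apply to these conditions as well.

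## 2. Review of heaps of dimers and Hermite polynomials

Consider words whose letters are pairs in $[L]$. Two words are *equivalent* if one can be obtained from the other by repeatedly swapping adjacent disjoint letters. The equivalence classes are called *heaps of dimers* [13]. Let $\mu_m$ be the number of classes of words of length $m$, with $\mu_0=1$. Define
$$Z_L(p)=\sum_{0\le k\le L/2}\frac{L!}{2^kk!(L-2k)!}(-p)^k .$$
The coefficient of $(-p)^k$ counts the sets of $k$ disjoint pairs in $[L]$. We have $Z_0=Z_1=1$ and
$$Z_L'(p)=-\binom L2Z_{L-2}(p).\tag{4}$$

**Theorem 2.1** (Cartier–Foata [12]; see also [13]). *As formal power series, $\sum_{m\ge0}\mu_mp^m=1/Z_L(p)$.*

The probabilists' Hermite polynomial is $\mathrm{He}_L(x)=x^LZ_L(x^{-2})$. Its zeros are real and symmetric about the origin. Their squares sum to $L(L-1)$, so the largest zero satisfies
$$h_L^2\ge L-1.\tag{5}$$
For $L\ge2$, the zero of $Z_L$ of smallest modulus is $p_L:=h_L^{-2}$. Since $\mu_m\ge0$, Theorem 2.1 gives
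$$\zeta_L(p):=\Big(\sum_{m\ge0}\mu_mp^m\Big)^{-1}=\begin{cases}Z_L(p)>0,&0\le p<p_L,\\ 0,&p_L\le p\le\infty.\end{cases}\tag{6}$$
The numbers $\mu_m$ are nondecreasing in $L$, so $p_L$ is nonincreasing in $L$.

## 3. Link between monomial equality constraints and pairs of symmetric tensors

### 3.1. One block of equations per row

Let $j\ge2$. For $\tau=(\mathcal T,\mathcal U)\in\mathrm{Sym}^j\times\mathrm{Sym}^{j-1}$ define the residual
$$\Phi_{\mathbf y}(\tau)=\mathcal T[\mathbf y,\mathbf y]-\mathcal U[\mathbf y]\in\mathrm{Sym}^{j-2}.$$
For any $\mathbf A\in\mathbb C^{I\times R}$ put
$$N_j(\mathbf A)=\{\tau:\Phi_{\mathbf y_i}(\tau)=0\text{ for all }i\in[I]\},\qquad D_j=\mathrm{span}\{(\mathbf e_r^{\circ j},\mathbf e_r^{\circ(j-1)}):r\in[R]\}.$$

**Lemma 3.1.** *We have $\Phi_{\mathbf y}(\tau)=0$ for all $\mathbf y\in\{0,1\}^R$ if and only if $\tau\in D_j$.*

*Proof.* For binary $\mathbf y$, the entry of $\Phi_{\mathbf y}(\tau)$ with multi-index $\nu\in[R]^{j-2}$ is
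$$2\sum_{a<b}t_{ab\nu}\,y_ay_b+\sum_a(t_{aa\nu}-u_{a\nu})\,y_a.\tag{7}$$
A multilinear polynomial vanishes on $\{0,1\}^R$ exactly when its coefficients vanish. By symmetry, the coefficients vanish for all $\nu$ exactly when $\mathcal T$ and $\mathcal U$ are diagonal with the same diagonal. □

Hence $D_L\subseteq N_L(\mathbf A)$ for binary $\mathbf A$. We say that $\mathbf A$ *passes the test of degree $L$* if
$$N_L(\mathbf A)=D_L.\tag{8}$$
For $L=2$ this is the nonhomogeneous quadratic test of [1, Section 6.2.1]. For $L\ge3$ it is the monomial test, as we now show.

**Proposition 3.2.** *Let $\mathbf A$ be binary. Condition (8) implies that $\mathbf A$ has full column rank. For $L\ge3$, it is equivalent to $\dim M_L(\mathbf A)=R$.*

*Proof.* Suppose that $\mathbf A\mathbf w=\mathbf 0$ with $w_a\neq0$. Then $(\mathbf w^{\circ L},0)\in N_L(\mathbf A)\setminus D_L$. For $b\ne a$, the symmetrization of $\mathbf w\circ\mathbf e_b^{\circ(L-1)}$ is a nondiagonal element of $M_L(\mathbf A)$. So both conditions fail.

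Now let $L\ge3$, and let $\{\mathbf y_k\}_{k\in B}$ be a basis of $\mathbb C^R$. Two multisets of size $L$ with the same underlying set are connected by moves $\{i,i,k\}\to\{i,k,k\}$. Since the rows span $\mathbb C^R$, it follows that $\mathcal T\in M_L(\mathbf A)$ if and only if
$$\mathcal T[\mathbf y_i,\mathbf y_i,\mathbf y_k]=\mathcal T[\mathbf y_k,\mathbf y_k,\mathbf y_i]\quad\text{for all }i,k.\tag{9}$$
If $(\mathcal T,\mathcal U)\in N_L(\mathbf A)$, both sides of (9) equal $\mathcal U[\mathbf y_i,\mathbf y_k]$. Thus $(\mathcal T,\mathcal U)\mapsto\mathcal T$ maps $N_L(\mathbf A)$ into $M_L(\mathbf A)$. This map is injective because the rows span.

Conversely, let $\mathcal T$ satisfy (9). Define a tensor $\mathcal U$ of order $L-1$ by $\mathcal U[\mathbf y_k]=\mathcal T[\mathbf y_k,\mathbf y_k]$ for $k\in B$. It is symmetric in its last $L-2$ modes, and (9) gives
$$\mathcal U[\mathbf y_k,\mathbf y_i]=\mathcal T[\mathbf y_i,\mathbf y_i,\mathbf y_k],\qquad k\in B,\ i\in[I].$$
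Taking $i\in B$ shows that $\mathcal U$ is symmetric in its first two modes, hence symmetric. For general $i$ the same identity then gives $\mathcal U[\mathbf y_i]=\mathcal T[\mathbf y_i,\mathbf y_i]$. The map is therefore an isomorphism. □

### 3.2. A necessary condition in degree three

**Corollary 3.3.** *A binary matrix that passes the cubic test has $I\ge(R^2+6R-1)/6$ rows.*

*Proof.* Each row imposes at most $R$ equations, so $R=\dim N_3(\mathbf A)\ge\binom{R+2}3+\binom{R+1}2-IR$. □

For $R=6$ the bound is $I\ge12$, so the example in [1] is within one row of optimal. For $R=100$, the number of equations in (2) would allow $I=587$, whereas $I\ge1767$ is necessary.

## 4. Dimension of the null space

We first bound $\dim N_L(\mathbf A)$ from above for random $\mathbf A$, using the Fourier expansion of an orthogonal projector. The equations force a family of Fourier coefficients, indexed by labeled heaps, to be proportional to the mean dimension. Parseval's identity then limits that dimension. The polynomial $Z_L$ is a Shearer polynomial, and such polynomials are known to govern kernel dimensions for generic local projectors on tensor products [14, 15]. That analogy guided the argument, but we do not use those results.

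### 4.1. Paths and their footprints

Put $J_0=[L]\subseteq[R]$. A *path* of length $m$ is a sequence $(i_t,e_t,f_t)_{t=1}^m$ with distinct $i_1,\dots,i_m\in[I]$ such that, for each $t$:

- $e_t$ is a pair in $J_{t-1}$;
- $f_t$ is a pair in $[R]$ disjoint from $C_{t-1}:=J_0\cup f_1\cup\dots\cup f_{t-1}$;
- $J_t:=(J_{t-1}\setminus e_t)\cup f_t$.

Its *footprint* is $\Gamma_m=\bigcup_{t\le m}\{i_t\}\times(e_t\cup f_t)\subseteq[I]\times[R]$.

**Lemma 4.1.** *For fixed $m$ and $I,R\to\infty$, the paths of length $m$ have at least $(1-o(1))\,\mu_mI^m(R^2/2)^m$ distinct footprints.*

*Proof.* Place the elements of $J_0$ on $L$ numbered seats. Consider sequences $(d_t,i_t,f_t)_{t=1}^m$, where the $d_t$ are pairs of seats, the $i_t$ are distinct, and the $f_t$ are disjoint pairs outside $J_0$. Such a sequence defines a path. At step $t$, let $e_t$ consist of the occupants of the seats $d_t$, and replace them by $f_t$, with the smaller index on the smaller seat. Swapping adjacent terms with disjoint seat pairs does not change the footprint.

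We claim that two sequences with the same footprint differ by such swaps, for any initial seating. Mark the second sequence by primes. There is a $t$ with $i'_t=i_1$, and then $e'_t\cup f'_t=e_1\cup f_1$. Since $e_1\subseteq J_0$ and $f'_t$ avoids $J_0$, we get $e'_t=e_1$ and $f'_t=f_1$. An index keeps its seat until it is removed, and it never returns. Hence $d'_t=d_1$, and none of $d'_1,\dots,d'_{t-1}$ meets $d_1$. We can thus swap term $t$ to the front. Deleting the common first term and applying induction from the new seating proves the claim.

Now fix one word $(d_1,\dots,d_m)$ in each of the $\mu_m$ classes. Each word has
$$\prod_{t=0}^{m-1}(I-t)\binom{R-L-2t}2$$
labelings $(i_t,f_t)_t$. By the claim, words from different classes give different footprints. Equal letters are never swapped, so the $n$-th occurrence of a letter keeps its label under swaps. Different labelings of one word therefore also give different footprints. □

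### 4.2. Upper bound for random factors

**Proposition 4.2.** *Let $L\ge2$ and let $\mathbf A$ be $\theta$-random. If $I/\binom R2\to p\in(0,\infty]$ and $I\theta^2\to\infty$, then*
$$\limsup\ \mathbb E\dim N_L(\mathbf A)\Big/\binom RL\le\zeta_L(p).$$

*Proof.* **Step 1: Centering.** Put $\mathbf x_i=(\mathbf y_i-\theta\mathbf 1)/\sqrt{\theta(1-\theta)}$. Its entries satisfy
$$x_{ia}^2=1+\gamma x_{ia},\qquad 0\le\gamma=\frac{1-2\theta}{\sqrt{\theta(1-\theta)}}\le\theta^{-1/2}.\tag{10}$$
The products $x_\Gamma=\prod_{(i,a)\in\Gamma}x_{ia}$, with $\Gamma\subseteq[I]\times[R]$, form an orthonormal basis of the functions of $\mathbf A$. We abbreviate $x_{\{i\}\times f}$ to $x_{i,f}$.

Let $V$ be the space of functions $\xi$ on the $L$-subsets of $[R]$ such that
$$\sum_{f\subseteq[R]\setminus G,\ |f|=2}x_{i,f}\,\xi(G\cup f)=0\qquad\text{for all }i\in[I]\text{ and }|G|=L-2.\tag{11}$$
On $N_L(\mathbf A)$, impose the $O(R^{L-1})$ linear conditions that $\mathcal U=0$, that $\mathcal T[\mathbf 1]=0$, and that the entries of $\mathcal T$ with a repeated index vanish. Under these conditions $\mathcal T[\mathbf x_i,\mathbf x_i]=0$, so the remaining entries of $\mathcal T$ form an element of $V$. Hence
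$$\dim N_L(\mathbf A)\le\dim V+O(R^{L-1}).$$

**Step 2: Fourier coefficients.** From now on, let $\xi$ be the orthogonal projection onto $V$ of the unit vector at $J_0$. It is real, because (11) has real coefficients. By exchangeability of the columns of $\mathbf A$,
$$v:=\mathbb E\dim V\Big/\binom RL=\mathbb E\,\xi(J_0)=\mathbb E\|\xi\|^2.$$
Put $c(\Gamma,J)=\mathbb E[x_\Gamma\,\xi(J)]$. Parseval's identity gives
$$\sum_{\Gamma,J}c(\Gamma,J)^2=v\le1.\tag{12}$$
The coefficients are invariant under permutations of the rows and of the columns outside $J_0$. If $\Gamma$ meets exactly $m$ rows and exactly $n$ columns outside $J_0$, then the orbit of $(\Gamma,J)$ has at least $\binom Im\binom{R-L}n$ elements. For bounded $m$ and $n$, (12) therefore implies
$$c(\Gamma,J)=O(I^{-m/2}R^{-n/2}).\tag{13}$$

**Step 3: A recurrence along paths.** For a path of bounded length define $b_m=I^{m/2}R^m\,c(\Gamma_m,J_m)$. Then $b_0=v$, and $b_m=O(1)$ by (13).

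Let $m\ge1$, $i=i_m$ and $e=e_m$. Take (11) with $G=J_{m-1}\setminus e$, multiply by $x_{\Gamma_{m-1}}x_{i,e}$, and take expectations. By (10),
$$x_{i,e}\,x_{i,f}=\sum_{g\subseteq e\cap f}\gamma^{|g|}\,x_{i,(e\triangle f)\cup g}.$$
Since $\Gamma_{m-1}$ does not meet row $i$, we obtain
$$\sum_f\sum_{g\subseteq e\cap f}\gamma^{|g|}\,c\Big(\Gamma_{m-1}\cup\big(\{i\}\times((e\triangle f)\cup g)\big),\ G\cup f\Big)=0.\tag{14}$$
The terms of (14) are of three kinds.

1. The term with $f=e$ and $g=\emptyset$ equals $c(\Gamma_{m-1},J_{m-1})$.
2. There are $\binom{R-L-2m+2}2$ terms with $f\cap C_{m-1}=\emptyset$. By invariance, each equals $c(\Gamma_m,J_m)$.
3. In every other term, $n:=|f\setminus C_{m-1}|$ is $0$ or $1$, and $|g|\le2-n$. The first argument of $c$ meets exactly $m$ rows and $2m-2+n$ columns outside $J_0$. There are $O(R^n)$ such terms. By (10) and (13), each is $O(\theta^{n/2-1}I^{-m/2}R^{-(m-1)-n/2})$.

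Multiplying (14) by $I^{(m-1)/2}R^{m-1}$ gives, uniformly over paths,
$$b_{m-1}+(1+o(1))\frac R{2\sqrt I}\,b_m=O\left(\frac1{\sqrt{I\theta^2}}+\sqrt{\frac R{I\theta}}\right)=o(1).\tag{15}$$
The last step uses $R/(I\theta)=(R/\sqrt I)(I\theta^2)^{-1/2}$.

**Step 4: Summation.** If $p=\infty$, then (15) with $m=1$ gives $v\to0$. Otherwise $R/(2\sqrt I)\to(2p)^{-1/2}$, and induction gives $b_m=(-\sqrt{2p})^mv+o(1)$.

Fix $M$. In (12), keep one term for each footprint of length $m\le M$. Footprints of different lengths are distinct, so Lemma 4.1 yields
$$v\ge v^2\sum_{m=0}^M\mu_mp^m-o(1).$$
Thus $\limsup v\le(\sum_{m\le M}\mu_mp^m)^{-1}$. Let $M\to\infty$ and use (6). □

### 4.3. Lower bound for all factors

The upper bound in degree $L-2$ gives a matching lower bound in degree $L$.

**Proposition 4.3.** *Let $L\ge2$ and $I/\binom R2\to p\in[0,p_L)$. For every sequence of matrices $\mathbf A\in\mathbb C^{I\times R}$,*
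$$\liminf\ \dim N_L(\mathbf A)\Big/\binom RL\ge Z_L(p)>0.$$

*Proof.* For $\mathbf y_1,\dots,\mathbf y_n\in\mathbb C^R$ and $j\ge2$, let
$$V_j^{(n)}=\{\mathcal T\in\mathrm{Sym}^j:\mathcal T[\mathbf y_i,\mathbf y_i]=0\text{ for }i\le n\}.$$
For $j\le1$ put $V_j^{(n)}=\mathrm{Sym}^j$. Let $g_j(n)$ be the minimum of $\dim V_j^{(n)}$ over all choices of the vectors. It is attained on a nonempty Zariski open set. The embedding $\mathcal T\mapsto(\mathcal T,0)$ shows that $g_j(n)\le\dim N_j(\mathbf B)$ for every $\mathbf B\in\mathbb C^{n\times R}$ and $j\ge2$.

The map $\mathcal T\mapsto\mathcal T[\mathbf y_{n+1},\mathbf y_{n+1}]$ sends $V_L^{(n)}$ into $V_{L-2}^{(n)}$ and has kernel $V_L^{(n+1)}$. Taking generic vectors gives $g_L(n+1)\ge g_L(n)-g_{L-2}(n)$. Consequently,
$$g_L(I)\ge\binom{R+L-1}L-\binom R2\int_0^{I/\binom R2}g_{L-2}\Big(\Big\lfloor s\binom R2\Big\rfloor\Big)\,ds.$$
For $0<s<p_L$, the integrand is at most $(Z_{L-2}(s)+o(1))\binom R{L-2}$. This is immediate for $L\le3$. For $L\ge4$ it follows from Proposition 4.2 with $\theta=1/2$, since $p_L\le p_{L-2}$. The integrand is also uniformly $O(R^{L-2})$. The reverse Fatou lemma and (4) now give
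$$\liminf\ g_L(I)\Big/\binom RL\ge1-\binom L2\int_0^pZ_{L-2}(s)\,ds=Z_L(p).\qquad\square$$

A deterministic lower bound and a matching bound on the mean imply convergence in probability. This proves the following theorem.

**Theorem 4.4.** *Let $L\ge2$ and let $\mathbf A$ be $\theta$-random, with $\theta\le1/2$, $\theta R\to\infty$ and $I/\binom R2\to p\in(0,\infty)$. Then $\dim N_L(\mathbf A)/\binom RL\to\zeta_L(p)$ in probability.*

## 5. Identifiability conditions for BMF

Above $p_L$, Section 4 gives a null space of dimension $o(R^L)$, whereas (8) requires dimension exactly $R$. We close this gap by adding rows. In degree two we follow a familiar pattern, used for uniform signs in [5]: structured null vectors are excluded by a union bound, and new rows remove the others. An induction on slices then handles the higher degrees.

We begin with a standard estimate (compare [5, Lemma 7.3]).

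**Lemma 5.1.** *Let $V_0\supseteq V_1\supseteq\cdots$ be subspaces with $\dim V_0\le d$, and let $B_0\supseteq B_1\supseteq\cdots$ be events. Assume that $V_n$ and $B_n$ are determined by the first $n$ rows of a random sequence. Let $s,w>0$. Suppose that on $B_n$, the conditional probability of $\dim V_n-\dim V_{n+1}\ge s$ given these rows is at least $w$. Then, for $0<\eta<1$,*
$$\mathbb P(B_n)\le\eta^{-d/s}e^{-(1-\eta)wn}.$$

*Proof.* Put $X_n=\eta^{-(\dim V_n)/s}1_{B_n}$. The conditional expectation of $X_{n+1}$ is at most $e^{-(1-\eta)w}X_n$. Moreover, $X_0\le\eta^{-d/s}$ and $X_n\ge1_{B_n}$. □

### 5.1. Quadratic polynomials that vanish on the rows

Let $P$ be the space of complex multilinear polynomials in $y_1,\dots,y_R$ of degree at most two with zero constant term. We identify a monomial with its set of indices. For $Q\in P$ put $\mathrm{wt}(Q)=\mathbb P(Q(\mathbf y)\ne0)$, where $\mathbf y$ is $\theta$-random. Call a binary matrix *$c$-spread* if every nonzero $Q\in P$ that vanishes on all its rows has $\mathrm{wt}(Q)\ge c$.

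**Lemma 5.2.** *Let $0<\eta\le1/10$ and $c=\eta^2/16$. If $Q\in P$ and $\mathrm{wt}(Q)<c$, then there are a set $H\subseteq[R]$ and a set $E$ of pairs such that every monomial of $Q$ meets $H$ or belongs to $E$, and*
$$\mathrm{wt}(Q)\ge w_{H,E}:=(1-6\eta)\theta^2|E|+c\,\theta|H|.$$

*Proof.* A $\theta$-random vector can be generated by choosing a $2\theta$-random set $Y$ and putting fair bits on $Y$. A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the cube. Indeed, after fixing all variables outside a monomial of maximal degree, it remains a nonzero polynomial in at most two variables. Hence
$$\mathrm{wt}(Q)\ge\tfrac14\,\mathbb P(Y\text{ contains a monomial of }Q).\tag{16}$$

Let $H$ consist of the indices that form a linear monomial of $Q$ or occur in more than $\eta/\theta$ quadratic monomials. Let $E$ consist of the quadratic monomials that avoid $H$.

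The set $Y$ stochastically dominates the union of two independent $\theta$-random sets $Y_1$ and $Y_2$. The set $Y_1$ meets $H$ with probability at least $\frac12\min(1,\theta|H|)$. Given such a $Y_1$, the union contains a monomial with probability at least $1-e^{-\eta}\ge\eta/2$. So (16) gives $\mathrm{wt}(Q)\ge\frac\eta{16}\min(1,\theta|H|)$. Since $\mathrm{wt}(Q)<c$, we conclude that
$$\theta|H|<\eta\qquad\text{and}\qquad\mathrm{wt}(Q)\ge\tfrac\eta{16}\,\theta|H|.\tag{17}$$

Next let $E'\subseteq E$ satisfy $\theta^2|E'|\le2\eta$, and let $e\in E'$. At most $2\eta/\theta$ other pairs of $E'$ meet $e$. The probability that the support of $\mathbf y$ contains $e$, contains no other pair of $E'$, and avoids $H$ is therefore at least
$$\theta^2\big(1-2\eta-\theta^2|E'|-\theta|H|\big)\ge(1-5\eta)\theta^2.\tag{18}$$
These events are disjoint for different $e$.

Suppose that $\theta^2|E|>\eta$. Then $E\ne\emptyset$, so $\theta\le\eta$ by the definition of $H$. We can thus choose $E'$ with $\eta<\theta^2|E'|\le2\eta$. Since $Y$ contains the support of $\mathbf y$, (16) and (18) give $\mathrm{wt}(Q)\ge\eta/8>c$, a contradiction.

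We may therefore take $E'=E$. On each event in (18), exactly one monomial of $Q$ is nonzero, so $\mathrm{wt}(Q)\ge(1-5\eta)\theta^2|E|$. Averaging this bound and the second bound in (17), with weights $1-\eta$ and $\eta$, proves the lemma. □

**Proposition 5.3.** *Fix $\alpha,\varepsilon>0$. There is a $c\in(0,1)$ such that a $\theta$-random matrix with $I\ge\alpha R^2$ and $I\theta^2\ge(2+\varepsilon)\log R$ is $c$-spread w.h.p.*

*Proof.* Choose $\eta\in(0,1/10]$ with $(1-7\eta)(2+\varepsilon)>2$, and put $c=\eta^2/16$. For given $(H,E)$, the monomials that meet $H$ or belong to $E$ span a subspace of $P$ of dimension at most $|E|+R|H|$. Let $V_n$ consist of its elements that vanish on the first $n$ rows. Let $B_n$ be the event that $V_n$ contains a $Q$ with $\mathrm{wt}(Q)\ge w_{H,E}$.

For $(H,E)\ne(\emptyset,\emptyset)$, Lemma 5.1 with $s=1$ gives $\mathbb P(B_I)\le q_1^{|E|}q_2^{|H|}$, where
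$$q_1=\eta^{-1}e^{-(1-7\eta)I\theta^2},\qquad q_2=\eta^{-R}e^{-(1-\eta)cI\theta}.$$
The choice of $\eta$ gives $R^2q_1\to0$. Since $I\theta=\sqrt{I\cdot I\theta^2}\ge R\sqrt{2\alpha\log R}$, we also have $Rq_2\to0$. By Lemma 5.2 and a union bound, the matrix fails to be $c$-spread with probability at most
$$(1+q_1)^{\binom R2}(1+q_2)^R-1\to0.\qquad\square$$

### 5.2. Removal of a small null space

For a subspace $V\subseteq\mathrm{Sym}^j\times\mathrm{Sym}^{j-1}$, let $\rho_{ab}$ be the rank of the map $(\mathcal T,\mathcal U)\mapsto\mathcal T[\mathbf e_a,\mathbf e_b]$ on $V$. Let $\bar\rho(V)$ be the average of $\rho_{ab}$ over $a\ne b$.

**Lemma 5.4.** *If $\mathbf y$ is $\theta$-random with $1/R\le\theta\le1/2$, then $\mathbb E\operatorname{rank}(\Phi_{\mathbf y}|_V)\ge\bar\rho(V)/256$.*

*Proof.* Put $k=\lfloor1/(2\theta)\rfloor$, so that $2k\le R$ and $1/4\le k\theta\le1/2$. Fix disjoint $k$-subsets $G_1,G_2$ of $[R]$. On each of them, $\mathbf y$ has no ones with probability at least $1/2$, and exactly one with probability at least $1/8$.

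Let $\mathbf z$ be $\theta$-random outside $G_1\cup G_2$ and zero inside. Independently, choose $a\in G_1$ and $b\in G_2$ uniformly. Then
$$\big(\Phi_{\mathbf z+\mathbf e_a+\mathbf e_b}-\Phi_{\mathbf z+\mathbf e_a}-\Phi_{\mathbf z+\mathbf e_b}+\Phi_{\mathbf z}\big)(\mathcal T,\mathcal U)=2\,\mathcal T[\mathbf e_a,\mathbf e_b].$$
Each of the four vectors is distributed as $\mathbf y$ conditioned on an event of probability at least $1/64$. Subadditivity of rank gives $\mathbb E\rho_{ab}\le256\,\mathbb E\operatorname{rank}(\Phi_{\mathbf y}|_V)$. Now average over $G_1$ and $G_2$. □

We say that $\tau$ *survives* a row $\mathbf y$ if $\Phi_{\mathbf y}(\tau)=0$.

**Proposition 5.5.** *Let $j\ge2$ and $c,\beta\in(0,1]$. There are $\delta\in(0,1)$, $\lambda>0$ and $R_0$, depending only on $j,c,\beta$, with the following property. Let $R\ge R_0$ and $1/R\le\theta\le1/2$. Let $\mathbf A_0$ be a fixed $c$-spread matrix, and let $V\subseteq N_j(\mathbf A_0)$ be a subspace with $\dim V\le\delta R^j$. Then, with probability at least $1-e^{-\lambda R^2}$, all elements of $V$ that survive $\lfloor\beta R^2\rfloor$ independent $\theta$-random rows lie in $D_j$.*

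*Proof.* We use induction on $j$.

**Case $j=2$.** If $\tau\in V\setminus D_2$, then (7) is a nonzero element of $P$ that vanishes on the rows of $\mathbf A_0$. Its weight is at least $c$. As long as such a $\tau$ survives, the next row therefore lowers the dimension of the surviving subspace with probability at least $c$. Lemma 5.1 bounds the failure probability by $2^{\delta R^2}e^{-c\lfloor\beta R^2\rfloor/2}$. We take $\delta=c\beta/4$.

**Case $j\ge3$.** Define the slices $\partial_a(\mathcal T,\mathcal U)=(\mathcal T[\mathbf e_a],\mathcal U[\mathbf e_a])$. They satisfy
$$\Phi_{\mathbf y}(\partial_a\tau)=\Phi_{\mathbf y}(\tau)[\mathbf e_a].\tag{19}$$
In particular, $\partial_a$ maps $N_j(\mathbf A_0)$ into $N_{j-1}(\mathbf A_0)$, and slices of survivors survive.

Let $\delta'$ and $\lambda'$ be the constants for $(j-1,c,\beta/3)$. We use three batches of $n=\lfloor\beta R^2/3\rfloor$ rows. For a subspace $W\subseteq V$ put
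$$F(W)=\{a\in[R]:\dim\partial_aW>\delta'R^{j-1}\}.$$
This set can only shrink when $W$ shrinks.

*First batch: most slices become small.* Suppose that $|F(W)|>\delta'R/2$. With $\rho_{ab}$ computed on $W$, we have
$$\dim\partial_aW\le\sum_{b\ne a}\rho_{ab}+2R^{j-2},$$
where the last term accounts for $\mathcal T[\mathbf e_a,\mathbf e_a]$ and $\mathcal U[\mathbf e_a]$. Summing over $a\in F(W)$ gives $\bar\rho(W)\ge\delta'^2R^{j-2}/4$ for large $R$.

Put $\kappa=\delta'^2/1024$. By Lemma 5.4, a new row lowers $\dim W$ by at least $\kappa R^{j-2}$ on average. It never lowers it by more than $R^{j-2}$. The decrease is thus at least $\kappa R^{j-2}/2$ with probability at least $\kappa/2$.

Let $W_1$ be the subspace of $V$ that survives the first batch. Lemma 5.1 gives
$$\mathbb P\big(|F(W_1)|>\delta'R/2\big)\le2^{2\delta R^2/\kappa}e^{-\kappa n/4}.$$
With $\delta=\kappa^2\beta/48$, this is exponentially small in $R^2$. Condition on a first batch for which $F:=F(W_1)$ has at most $\delta'R/2$ elements.

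*Second batch: the small slices become diagonal.* Let $W_2\subseteq W_1$ be the subspace that survives the second batch. Apply the induction hypothesis to $\partial_aW_1$ for each $a\notin F$. With probability at least $1-Re^{-\lambda'R^2}$, we have $\partial_aW_2\subseteq D_{j-1}$ for all $a\notin F$. Condition on such a second batch.

For $(\mathcal T,\mathcal U)\in W_2$, an entry of $\mathcal T$ with an index outside $F$ now vanishes unless its other $j-1$ indices coincide. Let $b\in F$. A nonzero entry of $\mathcal T[\mathbf e_b]$ either has all its indices in $F$, or has one index outside $F$ and all others equal to $b$. Since $j\ge3$, for large $R$ we obtain
$$\dim\partial_bW_2\le(\delta'R/2)^{j-1}+jR+R^{j-2}\le\delta'R^{j-1}.$$

*Third batch: the remaining slices become diagonal.* Apply the induction hypothesis to $\partial_bW_2$ for each $b\in F$. With probability at least $1-Re^{-\lambda'R^2}$, every $\tau$ that survives all three batches has all its slices in $D_{j-1}$. By (19) and Lemma 3.1, such a $\tau$ lies in $D_j$. Adding the three failure probabilities completes the induction. □

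### 5.3. The sharp threshold

The second term in (3) comes from columns with disjoint supports.

**Lemma 5.6.** *Fix $\varepsilon>0$. Let $\mathbf A$ be $\theta$-random, with $\theta\log R\to0$ and $I\theta^2\le(2-\varepsilon)\log R$. Then w.h.p. the BMF (1) is not unique and $\mathbf A$ fails the tests of all degrees.*

*Proof.* Let $X$ count the pairs of columns with disjoint supports. A given pair is counted with probability $\pi=(1-\theta^2)^I\ge R^{-2+\varepsilon-o(1)}$, so $\mathbb EX\to\infty$. The events for two pairs without a common column are independent. Two distinct pairs with a common column are both counted with probability
$$(1-2\theta^2+\theta^3)^I\le e^{2I\theta^3}\pi^2=(1+o(1))\pi^2.$$
Hence $\mathbb EX^2=(1+o(1))(\mathbb EX)^2$, and $X>0$ w.h.p. by Chebyshev's inequality.

If columns $r$ and $t$ have disjoint supports, then
$$\mathbf a_r\mathbf s_r^T+\mathbf a_t\mathbf s_t^T=(\mathbf a_r+\mathbf a_t)\mathbf s_r^T+\mathbf a_t(\mathbf s_t-\mathbf s_r)^T$$
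gives a different BMF. Moreover, $\mathbf w=\mathbf e_r+\mathbf e_t$ gives $(\mathbf w^{\circ L},\mathbf w^{\circ(L-1)})\in N_L(\mathbf A)\setminus D_L$ for every $L\ge2$. □

We can now prove the main result.

**Theorem 5.7.** *Fix $L\ge2$ and $\varepsilon\in(0,1)$. Let $\mathbf A\in\{0,1\}^{I\times R}$ be $\theta$-random with $1/R\le\theta\le1/2$, and let $I_L$ be given by (3).*

*(i) If $I\ge(1+\varepsilon)I_L$, then w.h.p. $\mathbf A$ passes the test of degree $L$.*

*(ii) If $I\le(1-\varepsilon)I_L$, then w.h.p. $\mathbf A$ fails it.*

*(iii) For all sufficiently large $R$, every binary matrix with $I\le(1-\varepsilon)R^2/(2h_L^2)$ fails it.*

*Proof.* (i) Let $\mathbf A_0$ consist of the first $I_0=\lceil(1+\varepsilon/2)I_L\rceil$ rows. Then
$$I_0\theta^2\ge(2+\varepsilon)\log R\qquad\text{and}\qquad I_0\Big/\binom R2\ge(1+\varepsilon/2)p_L.$$
By Proposition 5.3, $\mathbf A_0$ is $c$-spread w.h.p. for a fixed $c>0$.

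Every subsequence has a further subsequence along which $I_0/\binom R2$ converges in $(p_L,\infty]$. Proposition 4.2 therefore gives $\mathbb E\dim N_L(\mathbf A_0)=o(R^L)$.

Put $\beta=\varepsilon/(8h_L^2)$, and take $\delta$ from Proposition 5.5 with $j=L$. By Markov's inequality, $\dim N_L(\mathbf A_0)\le\delta R^L$ w.h.p. For large $R$, at least $\beta R^2$ rows remain, and they are independent of $\mathbf A_0$. Proposition 5.5 with $V=N_L(\mathbf A_0)$ gives $N_L(\mathbf A)=D_L$ w.h.p.

(iii) Suppose that such matrices pass the test for infinitely many $R$. Along a subsequence, $I/\binom R2\to p\le(1-\varepsilon)p_L$. Proposition 4.3 then contradicts $\dim N_L(\mathbf A)=R$.

(ii) Split the values of $R$ according to which term in (3) is larger. Where the first term is larger, apply (iii). Elsewhere $\theta=O(\sqrt{\log R}/R)$, and Lemma 5.6 applies. □

## 6. Algorithm for BMF

The null space method of [1, Section 5.2] takes a simple form in terms of $N_L$. Assume that (8) holds. By Proposition 3.2, $\mathbf X$ has rank $R$.

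*Step 1: Compression.* Let $\mathbf X_0$ consist of $R$ linearly independent columns of $\mathbf X$. Then $\mathbf X_0\mathbf W=\mathbf A$ for a nonsingular matrix $\mathbf W=[\mathbf w_1,\dots,\mathbf w_R]$.

*Step 2: Null space.* Compute $N_L(\mathbf X_0)$. This is a linear system with $O(R^L)$ unknowns and $O(IR^{L-2})$ equations. Multiplication by $\mathbf W$ in every mode maps $N_L(\mathbf A)$ isomorphically onto $N_L(\mathbf X_0)$. Condition (8) can thus be checked from the data, and $N_L(\mathbf X_0)$ has the basis $(\mathbf w_r^{\circ L},\mathbf w_r^{\circ(L-1)})$, $r\in[R]$.

*Step 3: EVD.* For $\mathbf u\in\mathbb C^R$, the rule $\mathcal U\mapsto\mathcal T[\mathbf u]$, with $(\mathcal T,\mathcal U)\in N_L(\mathbf X_0)$, defines an endomorphism of the span of the tensors $\mathbf w_r^{\circ(L-1)}$. These tensors are its eigenvectors, with eigenvalues $\mathbf u^T\mathbf w_r$. For generic $\mathbf u$ the eigenvalues are distinct, so one $R\times R$ EVD gives the eigenvectors. The corresponding eigenvalues for $\mathbf u=\mathbf e_1,\dots,\mathbf e_R$ are the entries of $\mathbf W$.

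*Step 4: Factors.* Return $\mathbf A=\mathbf X_0\mathbf W$, and solve $\mathbf A\mathbf S^T=\mathbf X$ for $\mathbf S$.

**Theorem 6.1.** *If (8) holds, then the nonzero binary vectors in the range of $\mathbf X$ are exactly the columns of $\mathbf A$, and the BMF (1) is unique up to permutation. For fixed $L$, Steps 1–4 compute it with a polynomial number of arithmetic operations and one $R\times R$ EVD.*

*Proof.* If $\mathbf A\mathbf w$ is binary, then $(\mathbf w^{\circ L},\mathbf w^{\circ(L-1)})\in N_L(\mathbf A)=D_L$. This forces $\mathbf w\in\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_R\}$. In any BMF of $\mathbf X$ with at most $R$ terms, the binary columns form a basis of the range of $\mathbf X$, so they are the columns of $\mathbf A$. The rest follows from Steps 1–4. □

"Polynomial time" in this paper refers to this cost model.

## 7. Applications

### 7.1. Application: BMF from $\varepsilon R^2$ rows

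For fixed $\theta$, the first term in (3) dominates. Table 1 lists the resulting thresholds. Degree $L$ saves a factor $h_L^2$ over the quadratic test, and by Theorem 5.7(iii) no choice of binary factor does asymptotically better than a random one.

| $L$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $h_L^2$ | $1$ | $3$ | $3+\sqrt6$ | $5+\sqrt{10}$ |
| $I_L/R^2$ | $0.5$ | $0.1667$ | $0.0918$ | $0.0613$ |

Table 1: Asymptotic thresholds for fixed $\theta$.

**Corollary 7.1.** *Fix $\varepsilon\in(0,1)$. Let $\mathbf A$ in (1) be $\theta$-random with $1/R\le\theta\le1/2$, and suppose that*
$$I\ge\max\{\varepsilon R^2,\ (2+\varepsilon)\theta^{-2}\log R\}.$$
*Then w.h.p. the BMF is unique, and it can be computed and certified in polynomial time.*

*Proof.* Take $L=1+\lceil1/\varepsilon\rceil$. By (5), $\varepsilon R^2\ge R^2/h_L^2$, so $I\ge(1+\varepsilon/2)I_L$. Apply Theorems 5.7 and 6.1. □

### 7.2. Application: Uniqueness of sparse BMF

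For sparse factors, a test of fixed degree needs asymptotically no more rows than uniqueness itself.

**Corollary 7.2.** *Fix $C>0$ and $\varepsilon\in(0,1)$. Let $\mathbf A$ in (1) be $\theta$-random with $1/R\le\theta\le C\sqrt{\log R}/R$. If $I\theta^2\le(2-\varepsilon)\log R$, then w.h.p. the BMF is not unique. If $I\theta^2\ge(2+\varepsilon)\log R$, then w.h.p. it is unique, and it can be computed and certified in polynomial time.*

*Proof.* The first statement is Lemma 5.6. For the second, use (5) to choose $L\ge2$ with $h_L^2\ge C^2/4$. Then $I_L=2\theta^{-2}\log R$, and Theorems 5.7 and 6.1 apply. □

## 8. Conclusion

We determined, to leading order, how many rows the monomial equality test of each fixed degree needs for a Bernoulli binary factor with mean between $1/R$ and $1/2$. Two obstructions account for the threshold. One is a dimension bound, governed by the largest zero of a Hermite polynomial and valid for every factor. The other is a pair of columns with disjoint supports. Raising the degree makes the first an arbitrarily small multiple of $R^2$, while the second destroys uniqueness itself. The results concern exact data and fixed degree. They do not cover noise, or degrees that grow with $R$.

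## References

[1] M. Sørensen, L. De Lathauwer, N. D. Sidiropoulos, Bilinear factorizations subject to monomial equality constraints via tensor decompositions, Linear Algebra Appl. 621 (2021) 296–333.

[2] M. Slawski, M. Hein, P. Lutsik, Matrix factorization with binary components, in: Proc. NIPS, 2013. arXiv:1401.6024.

[3] R. Kueng, J. A. Tropp, Binary component decomposition Part II: The asymmetric case, arXiv:1907.13602, 2019.

[4] J.-S. Coron, A. Gini, A polynomial-time algorithm for solving the hidden subset sum problem, in: Proc. CRYPTO, 2020.

[5] K. Luh, Linear independence of random Boolean tensor powers at the dimension threshold, arXiv:2609.23858, 2026.

[6] D. A. Spielman, H. Wang, J. Wright, Exact recovery of sparsely-used dictionaries, in: Proc. COLT, 2012.

[7] R. Fröberg, An inequality for Hilbert series of graded algebras, Math. Scand. 56 (1985) 117–144.

[8] N. Courtois, A. Klimov, J. Patarin, A. Shamir, Efficient algorithms for solving overdefined systems of multivariate polynomial equations, in: Proc. EUROCRYPT, 2000.

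[9] J. Alexander, A. Hirschowitz, Polynomial interpolation in several variables, J. Algebraic Geom. 4 (1995) 201–222.

[10] M. Boij, E. Dannetun, S. Lundqvist, Independence of generic forms and the Fröberg conjecture, arXiv:2605.03872, 2026.

[11] N. Johnston, B. Lovitz, A. Vijayaraghavan, Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond, in: Proc. FOCS, 2023.

[12] P. Cartier, D. Foata, Problèmes combinatoires de commutation et réarrangements, Lecture Notes in Mathematics 85, Springer, 1969.

[13] G. X. Viennot, Heaps of pieces, I: Basic definitions and combinatorial lemmas, in: Combinatoire énumérative, Lecture Notes in Mathematics 1234, Springer, 1986, 321–350.

[14] O. Sattath, S. C. Morampudi, C. R. Laumann, R. Moessner, When a local Hamiltonian must be frustration-free, Proc. Natl. Acad. Sci. USA 113 (2016) 6433–6437.

[15] K. He, Q. Li, X. Sun, J. Zhang, Quantum Lovász local lemma: Shearer's bound is tight, in: Proc. STOC, 2019.
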